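# A Few Preferred Deals per Buyer Suffice in Independent Matroid Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A preferred deal gives a buyer a place in a publisher's priority list in return for a commitment to buy a set quantity at a fixed price. With one deal per buyer, a constant fraction of the optimal revenue is lost in the worst case. We show that when buyers' types are independent, $k$ deals per buyer, sold as one contract with exact quantities, lose only an $O(1/k^2)$ fraction. This holds for any number of buyers, arbitrary budgets and convex constraints, and any matroid constraint on the ads that share a page. The rate is optimal. The result follows from a structural theorem: every feasible interim allocation rule, scaled by $1-O(1/k^2)$, is reproduced type by type by one deterministic priority list in which each buyer appears at most $k$ times. For a single ad slot and even $k$ we obtain the factor $\cos^2(\pi/(k+2))$, so twelve deals per buyer guarantee 95% of the optimum.

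## 1 Introduction

A publisher who sells through preferred deals passes each impression down a fixed priority list. Buyers accept or decline, and their prices and quantities are settled in advance. Unlike an auction, the list never learns how much an impression is worth to anyone. It is natural to ask how much revenue this simplicity must cost.

Mirrokni and Nazerzadeh [2017] formalized the problem, and Deng, Lahaie and Mirrokni [2019] added budgets and general convex constraints. The latter compare deals with the *constraint-aware social welfare*, an upper bound on the revenue of any selling format. With one deal per buyer, they prove a ratio of $1/2$ for independent buyers and observe about 95% on exchange data. No analysis can close this gap. Even without constraints, one deal per buyer is a stopping rule with a chosen order, whose worst-case ratio is now known to be about $0.745$ [Peng and Tang, 2026; Li, 2026].

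In this paper we show that, for independent buyers, the loss essentially disappears once each buyer may hold a few places in the list. We let a buyer sign $k$ deals as a package, each for an exact quantity. We also allow a page to show several ads, subject to any matroid constraint. We prove that one deterministic list then earns a $1-O(1/k^2)$ fraction of the constraint-aware social welfare. The hidden constant does not depend on the number of buyers, their distributions, their constraints, or the matroid.

We prove this by showing that a list can imitate *any* allocation mechanism. If a mechanism serves type $\kappa$ of buyer $i$ with probability $\chi_i(\kappa)$, our list serves that type with probability exactly $\alpha\chi_i(\kappa)$, where $\alpha=1-O(1/k^2)$. Exactness matters because a convex constraint may permit only multiples of $\chi_i$. For one slot we obtain $\alpha=\cos^2(\pi/(k+2))$ for even $k$. For general matroids our constant is large, and the bound is informative only from $k=72$.

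The construction has two steps. First, each buyer randomly rounds her service probability to a small grid. A bounded grid cannot be accurate for every buyer separately, since her probabilities may span arbitrarily many scales. We use the matroid to show that the errors are nevertheless small in total wherever feasibility is at risk. Second, we realize the rounded rule by a single list, using two deals for each grid point.

**Related Work** Border [1991] characterized feasible interim rules, and Che *et al.* [2013] and Alaei *et al.* [2012] extended the characterization, the latter to matroids. Every feasible rule is a lottery over rankings of *all* types [Cai *et al.*, 2012; Alaei *et al.*, 2012]. At the other extreme, matroid contention resolution uses one bit per buyer and preserves a $1-1/e$ fraction [Chekuri *et al.*, 2014]. Our theorem gives the optimal rate between these extremes. For one item, Li [2026] reproduces a $0.745$ fraction of any interim rule by visiting each buyer once in a random order.

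Quadratic losses from coarse priorities go back to Wilson [1989] and McAfee [2002]. The closest result is due to Blumrosen *et al.* [2007]. They show that single-item auctions with $k$ bids and bounded values have an additive loss of $O(1/k^2)$ in welfare or revenue, and that this rate is tight. Such bounds concern one linear objective. Ours is multiplicative, holds for every type simultaneously, and covers all matroids. Alaei *et al.* [2022] state an exponential rate for $k$ price levels. That rate is incompatible with the lower bound of Blumrosen *et al.*, whose short proof we recall in Section 4.3, and we do not use it.

## 2 Preliminaries

A publisher has a unit mass of page views and faces $n$ buyers. Quantities, values and payments are measured per unit mass, that is, in expectation. On each page view, buyer $i$ observes a type $\kappa_i$ from a finite set $I_i$ and has value $v_i(\kappa_i)\ge0$ for an impression. Every type has positive probability. Except in Proposition 2, types are independent across buyers. The publisher knows the distributions but does not see the types.

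The sets of buyers that may share a page, called *feasible sets*, form a matroid with rank function $\rho$. For example, a page may have several slots, each fitting the ads of certain buyers. The *single-slot* case $\rho(S)=\min\{|S|,1\}$ is the setting of Deng *et al.* [2019].

**Definition 1 (Interim Rule).** *A family of functions $\chi_i:I_i\to[0,1]$ is a feasible interim rule if some randomized map from type profiles to feasible sets serves buyer $i$ with probability $\chi_i(\kappa_i)$ given $\kappa_i$.*

Buyer $i$ is risk-neutral with quasi-linear utility. She has a public budget $B_i$ and a public constraint $\chi_i\in\mathcal P_i$, where $\mathcal P_i$ is closed, convex and contains $0$.

**Definition 2 (Constraint-aware Social Welfare).** *$\mathsf{CAW}$ is the maximum of $\sum_i\mathbb E[v_i\chi_i]$ over feasible interim rules with $\chi_i\in\mathcal P_i$ and $\mathbb E[v_i\chi_i]\le B_i$ for all $i$.*

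A buyer pays at most the smaller of her value and her budget, and her rule can always be scaled down. Hence no format earns more than $\mathsf{CAW}$.

**Definition 3 (Deal List).** *A deal list is a sequence of deals, each with an owner, a price per impression and a positive quantity. Every page view passes down the list. A deal is offered if its owner is not yet on the page and can feasibly be added, and she accepts or declines. She observes only her type and her offers. A buyer signs all her deals or none. By signing, she agrees to buy exactly the stated quantity under each.*

Deng *et al.* specify a minimum quantity and choose the price so that it binds. We make the quantity exact from the start.

A buyer who cannot be added at one position cannot be added later. Her strategy is therefore a possibly random choice, based on her type, of the first deal she would accept, if any. We say that she *requests* this deal.

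The buyers served within any prefix of the list form a maximal feasible subset of those who make a request in that prefix. So a request by $i$ succeeds exactly when $i$ is outside the span of the other buyers with earlier requests. We call the success probability of deal $d$ its *fill rate* $r_d$. By independence, $r_d$ depends only on the probabilities of the other buyers' earlier requests, and not on $\kappa_i$.

If $d$ is requested with probability $\pi_d$, its quantity is $\pi_dr_d$. By induction along the list, the quantities determine every $\pi_d$ and $r_d$. A list *implements* an interim rule if some strategies meet all quantities and induce that rule.

**Lemma 1.** *Suppose $\chi$ attains $\mathsf{CAW}$ and a list implements $\alpha\chi$, where $\alpha\in[0,1]$. Then there are prices, one per buyer, at which all buyers are willing to sign and the revenue is at least $\alpha\cdot\mathsf{CAW}$. A buyer's best strategy does not depend on how the others meet their quantities.*

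*Proof.* The quantities fix all fill rates. Let $V_i$ be the largest value buyer $i$ can obtain while meeting her quantities and respecting $\mathcal P_i$. Since $\alpha\chi_i\in\mathcal P_i$, we have $V_i\ge\alpha\mathbb E[v_i\chi_i]$. Choose her price so that she pays $\min\{V_i,B_i\}$ in total. This payment does not depend on which impressions she buys, so any strategy attaining $V_i$ is optimal and gives nonnegative utility. Finally, $\min\{V_i,B_i\}\ge\alpha\mathbb E[v_i\chi_i]$ because $\mathbb E[v_i\chi_i]\le B_i$. $\square$

## 3 Round-and-Rank Framework

Our framework reduces the design of a list to one inequality. Fix a feasible interim rule $\chi$. For $q\in[0,1]^n$, let $X$ contain each buyer $i$ independently with probability $q_i$, and write
$$F(q)=\mathbb E[\rho(X)].$$
The function $F$ is affine and nondecreasing in each coordinate. For $q\in[0,1]$, define
$$L_i(q)=\max\{\mathbb E[a\chi_i] : a:I_i\to[0,1],\ \mathbb E[a]=q\}.$$
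This is the quantity that buyer $i$ receives on her best-served $q$ fraction of page views. It is concave and piecewise linear with slopes in $[0,1]$. It rises from $L_i(0)=0$ to $L_i(1)=m_i:=\mathbb E[\chi_i]$. We need only the easy direction of Border's theorem.

**Lemma 2.** *For all $q\in[0,1]^n$, $\sum_iL_i(q_i)\le F(q)$. In particular, $\sum_{i\in S}m_i\le\rho(S)$ for every set $S$ of buyers.*

*Proof.* Let $a_i$ attain $L_i(q_i)$, and put $i$ in $X$ with probability $a_i(\kappa_i)$, using independent coins. The left side is the expected number of served buyers in $X$, and at most $\rho(X)$ of them are served. For the second claim, take $q$ to be the indicator of $S$. $\square$

### 3.1 Rounding

For $y\ge0$, the lowest line of slope $y$ above $L_i$ is
$$\ell_{i,y}(q)=yq+\mathbb E[(\chi_i-y)^+].$$

**Definition 4 (Grid).** *A grid for buyer $i$ is a finite set $\Gamma_i\subset[0,\infty)$ containing $0$ and a point at least $\max\chi_i$. Its tangent polygon is $T_i=\min_{y\in\Gamma_i}\ell_{i,y}$.*

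Buyer $i$ privately rounds $\chi_i(\kappa_i)$ to one of the two neighboring grid points, so that the result $Y_i$ satisfies $\mathbb E[Y_i\mid\kappa_i]=\chi_i(\kappa_i)$. For $y\in\Gamma_i$, the function $(\cdot-y)^+$ is affine between neighboring grid points. Hence $\mathbb E[(Y_i-y)^+]=\mathbb E[(\chi_i-y)^+]$.

For any event $E$ we have $Y_i\mathbf 1_E\le y\mathbf 1_E+(Y_i-y)^+$. Taking expectations and minimizing over $y\in\Gamma_i$ gives
$$\mathbb E[Y_i\mathbf 1_E]\le T_i(\Pr[E]).\tag{1}$$

### 3.2 Ranking

Suppose that for some $\beta>0$ the grids satisfy
$$\beta\sum_iT_i(q_i)\le F(q)\qquad\text{for all }q\in[0,1]^n.\tag{2}$$

A *label* is a pair $d=(i,y)$ with $y>0$ and $\pi_d:=\Pr[Y_i=y]>0$. Its *demand* is $\mu_d=\beta y\pi_d$. Let $D$ be the number of labels. Form a long list of $R=2D+1$ rounds, each holding one copy of every label in a fixed order.

Give each label a position $\theta_d\in[1,R+1]$. A buyer who draws label $d$ requests its copy in round $t$ with probability $(1-|\theta_d-t|)^+$, where round $R+1$ stands for making no request. Thus at most two copies of each label are used. Let $A_d(\theta)$ be the probability that label $d$ is drawn and served.

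> **Algorithm 1: Round-and-Rank**
>
> **Input:** Grids satisfying (2), a tolerance $\eta\in(0,1)$, and a factor $0<\alpha\le(1-\eta)\beta$.
>
> **Output:** A deal list implementing $\alpha\chi$.
>
> 1. Set $\theta_d=R+1$ for every label $d$.
> 2. While some label has $A_d(\theta)<(1-\eta)\mu_d$, lower $\theta_d$ until $A_d(\theta)=\mu_d$.
> 3. For each $d=(i,y)$, set $c_d=\alpha y\pi_d/A_d(\theta)$.
> 4. Go down the list. Multiply the request probability of each copy of $d$ by $c_dr/r'$. Here $r$ is its fill rate after Step 2, and $r'$ is its fill rate after the changes to earlier copies. If $r=0$, multiply by $0$.
> 5. Return the copies with positive quantity.

**Lemma 3.** *If (2) holds, then $\beta\chi$ is implemented by a list in which buyer $i$ has at most $2(|\Gamma_i|-1)$ deals. Algorithm 1 finds such a list for $\alpha\chi$ in at most $DR/(\eta\beta y_{\min})$ iterations, where $y_{\min}$ is the least positive grid point.*

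*Proof.* We use three properties of the continuous map $A$.

First, the fill rates of the copies of $d$ do not depend on $\theta_d$. So $A_d$ is piecewise linear and $\pi_d$-Lipschitz in $\theta_d$.

Second, lowering $\theta_d$ does not increase $A_e$ for $e\ne d$. It moves one request stochastically earlier. This can only hurt other buyers, and it does not affect the owner's other labels.

Third, if $\theta_d=1$ and $A_e\le\mu_e$ for all $e\ne d$, then $A_d\ge\mu_d$. Indeed, since $R>2D$, some round is unused. Each label uses consecutive rounds, so it lies entirely before or entirely after that round. Let $S\ni d$ be the set of labels before it, and let $q_i=\Pr[(i,Y_i)\in S]$. The list serves a maximal feasible subset of the buyers who draw a label in $S$. By (2) and (1),
$$\sum_{e\in S}A_e=F(q)\ge\beta\sum_iT_i(q_i)\ge\sum_{e\in S}\mu_e,$$
which proves the third property.

Initially $A=0$. By the last two properties and the intermediate value theorem, each iteration of Step 2 is possible and preserves $A\le\mu$. An iteration for $d=(i,y)$ raises $A_d$ by more than $\eta\mu_d$, so it lowers $\theta_d$ by at least $\eta\beta y$. This gives the bound on iterations.

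After Step 2 we have $c_d\le1$. By induction along the list, Step 4 only reduces request probabilities, since fewer earlier requests imply $r'\ge r$. Each copy's quantity is multiplied by exactly $c_d$. So label $(i,y)$, once drawn, is served with probability $\alpha y$. Type $\kappa_i$ is then served with probability $\alpha\mathbb E[Y_i\mid\kappa_i]=\alpha\chi_i(\kappa_i)$.

For the factor $\beta$ itself, let $\eta\to0$ and take a limit point of the positions produced by Step 2. There $A=\mu$, and Step 4 is not needed. Copies with zero quantity can be deleted, because requests that never succeed affect nobody. $\square$

## 4 Approximation Guarantee

It remains to find small grids that satisfy (2) with $\beta$ close to 1.

### 4.1 Matroid Environments

**Theorem 1.** *Let types be independent and let $N\ge9$ be an integer. For every matroid and every feasible interim rule $\chi$, some deal list with at most $8N$ deals per buyer implements $(1-67/N^2)\chi$. In particular, such a list earns at least $(1-67/N^2)\,\mathsf{CAW}$.*

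*Given $\chi$, the list and its quantities can be found with a number of arithmetic operations and evaluations of $F$ that is polynomial in $N$ and $\sum_i|I_i|$.*

Let $h=1/N$. We first treat one buyer and drop her index. If $m=0$, we use the grid $\{0\}$, and $T=L=0$. Otherwise her grid has two parts.

- The *common points* are $(jh)^4$ and $1-(jh)^2$, for $j=0,\dots,N$.
- The *personal points* come from the levels $t=(jh)^2$ and $t=1-(jh)^2$, for $0<j<N$. For each level, take a supporting slope of $L$ at the unique point where $L=tm$. Keep it if it is at least $h^4$.

The grid has fewer than $4N$ positive points, and the least is $h^4$. It depends only on the buyer's own rule.

**Lemma 4.** *Let $y\ge0$, let $q$ maximize $T(q)-yq$ over $[0,1]$, and put $e=T(q)-L(q)$. Then*
$$e\le\begin{cases}12h^2L(q)+8h^2m(1-y)^+&\text{if }y>1/2,\\[2pt] h^2m+w(y)\,(m-L(q))&\text{if }y\le1/2,\end{cases}$$
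*where $w(y)=\min\{1,16h^2/\sqrt y\}$ and $w(0)=1$.*

*Proof.* Assume $e>0$. The grid contains $1$ and $0$, so $T$ and $L$ agree at $0$ and $1$. Hence $q$ lies in an interval $(q_-,q_+)$ on which $T>L$, with equality at both ends.

The supporting slopes of $L$ at points of $(q_-,q_+)$ form an interval. It contains no grid point, since $T$ would touch $L$ there. So it lies strictly between two consecutive grid points $b<a$.

At any point $q'\in(q_-,q_+)$, the convex function $s\mapsto\ell_s(q')$ is therefore minimized between $b$ and $a$. It follows that $T=\min\{\ell_a,\ell_b\}$ on $(q_-,q_+)$. Thus both $T$ and $L$ have slopes in $[b,a]$ there. Since $q$ is an interior maximizer, $b\le y\le a$.

If $b=0$, then $y\le a=h^4$ and $w(y)=1$. The claim then follows from $T\le\ell_0=m$. So assume $b\ge h^4$.

Write $t=L(q)/m$ and $t_\pm=L(q_\pm)/m$. No personal level lies strictly between $t_-$ and $t_+$, since its slope would have been kept. Therefore $\sqrt t-\sqrt{t_-}\le h$ and $\sqrt{1-t}-\sqrt{1-t_+}\le h$, which give
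$$t-t_-\le\min\{t,\,2h\sqrt t\},\qquad t_+-t\le2h\sqrt{1-t}.\tag{3}$$
The common points give
$$\sqrt{1-b}-\sqrt{1-a}\le h,\qquad a^{1/4}-b^{1/4}\le h.\tag{4}$$

*Case $y>1/2$.* By (4) and $h\le1/9$, we have $b\ge1/4$ and $a-b\le2h\sqrt{1-y}+h^2$. Also $q-q_-\le m(t-t_-)/b$. Using (3),
$$\begin{aligned}e\le(a-b)(q-q_-)&\le4m\left(2h\sqrt{1-y}+h^2\right)(t-t_-)\\&\le4mh^2\left(4\sqrt{(1-y)t}+t\right)\\&\le4mh^2\big(2(1-y)+3t\big).\end{aligned}$$

*Case $y\le1/2$.* We have $T(q)\le L(q_+)-b(q_+-q)$ and $q_+-q\ge m(t_+-t)/a$. Hence
$$e\le m(t_+-t)(1-b/a).$$
By (4), $1-b/a\le4\big(1-(b/a)^{1/4}\big)\le4h/a^{1/4}$. Since $a\ge y$ and $1-b/a\le1$, we get $1-b/a\le\sqrt{w(y)}$. Using (3),
$$e\le2mh\sqrt{(1-t)\,w(y)}\le mh^2+m(1-t)\,w(y).\qquad\square$$

The terms involving $m$ can be far larger than the buyer's own contribution $L(q)$. The next lemma bounds their sum over all buyers. Its first part is the span bound familiar from contention resolution [Chekuri *et al.*, 2014].

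**Lemma 5.** *Fix $q\in[0,1]^n$. Let $x_i=\partial_iF(q)=\Pr[i\notin\operatorname{span}(X\setminus\{i\})]$, and let $\sigma=F(q)-\sum_iL_i(q_i)\ge0$. Then:*

1. *$\sum_im_i(1-x_i)\le F(q)$.*
2. *If $0\le\tau\le1/2$ and $x_i\le\tau$ for all $i\in U$, then $\sum_{i\in U}(m_i-L_i(q_i))\le\sigma+2\tau F(q)$.*

*Proof.* Note that $\Pr[i\in\operatorname{span}(X)]\ge1-x_i$. By Lemma 2, $\sum_{i\in\operatorname{span}(X)}m_i\le\rho(X)$. Taking expectations proves the first part.

For the second part, let $W$ be a basis of $U$. The set $W\cap\operatorname{span}(X)$ is feasible, so it has at most $\rho(X)$ elements. Taking expectations gives $(1-\tau)|W|\le F(q)$, and so $|W|\le2F(q)$. Hence
$$\mathbb E[\rho(X\cup U)]\le\mathbb E\big[\rho(X)+|W\setminus\operatorname{span}(X)|\big]\le F(q)+2\tau F(q).$$
Now apply Lemma 2 with the coordinates in $U$ raised to 1:
$$\sum_{i\in U}m_i+\sum_{i\notin U}L_i(q_i)\le F(q)+2\tau F(q).$$
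Subtracting $\sum_iL_i(q_i)$ completes the proof. $\square$

*Proof of Theorem 1.* Let $\varepsilon=66h^2$, and let $q\in[0,1]^n$ maximize
$$\Phi(q)=\sum_iT_i(q_i)-(1+\varepsilon)F(q).$$
We show that $\Phi(q)\le0$. Take $x_i$ and $\sigma$ as in Lemma 5. Put $e_i=T_i(q_i)-L_i(q_i)$ and $y_i=(1+\varepsilon)x_i$.

Since $F$ is affine in $q_i$, the coordinate $q_i$ maximizes $T_i(q_i)-y_iq_i$. So Lemma 4 applies to every buyer. We have $(1-y_i)^+\le1-x_i$, and $1\le2(1-x_i)$ whenever $y_i\le1/2$. Summing over buyers gives
$$\sum_ie_i\le12h^2\sum_iL_i(q_i)+8h^2\sum_im_i(1-x_i)+\sum_{i:\,y_i\le1/2}w(y_i)\big(m_i-L_i(q_i)\big).$$
By Lemma 2 and the first part of Lemma 5, the first two terms total at most $20h^2F(q)$.

For the third term, write $w(y_i)=\int_0^1\mathbf 1\{w(y_i)>\lambda\}\,d\lambda$. A buyer with $y_i\le1/2$ and $w(y_i)>\lambda$ satisfies
$$x_i\le y_i\le\tau(\lambda):=\min\{1/2,\ (16h^2/\lambda)^2\}.$$
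Moreover, $\int_0^\infty2\tau(\lambda)\,d\lambda=32\sqrt2\,h^2<46h^2$. By the second part of Lemma 5, the third term is at most
$$\int_0^1\big(\sigma+2\tau(\lambda)F(q)\big)\,d\lambda\le\sigma+46h^2F(q).$$
Therefore
$$\Phi(q)=\sum_ie_i-\sigma-\varepsilon F(q)\le0.$$

This proves (2) with $\beta=1/(1+66h^2)$. Apply Lemma 3 with $\eta=h^2$ and $\alpha=1-67h^2\le(1-\eta)\beta$. Since $D\le4nN$ and $y_{\min}\ge h^4$, there are $O(n^2N^8)$ iterations. Each needs $R$ fill rates, and each fill rate is a difference of two values of $F$. The revenue bound follows from Lemma 1. $\square$

The theorem also extends the quadratic rate of Blumrosen *et al.* [2007] to all matroids, as a multiplicative guarantee.

**Corollary 1.** *Consider any matroid and independent buyers without budgets or constraints. For $N\ge9$, there is an auction with at most $8N+1$ possible bids per buyer and a dominant-strategy equilibrium that attains a $1-67/N^2$ fraction of the optimal welfare.*

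*Proof.* Take the list for an efficient rule $\chi$, and treat requests as bids. A buyer's fill rates are nonincreasing along the list. Reassign her requests so that higher values request earlier deals and the lowest values make no request, keeping all request probabilities. This preserves the fill rates and does not lower welfare.

Let $t_d$ be the lowest value that requests $d$. Charge a winner $t_d$, where $d$ is the last of her deals at which she would still have won. Whatever the others bid, the prescribed bid wins only if her value is at least this price, and loses only if it is at most this price. $\square$

### 4.2 A Single Slot

With one slot, a change of variables gives a much better constant.

**Theorem 2.** *Let types be independent, let there be a single slot, and let $k\ge2$ be even. For every feasible $\chi$, some deal list with at most $k$ deals per buyer implements $\alpha\chi$, where $\alpha=\cos^2(\pi/(k+2))$. In particular, such a list earns at least $\alpha\cdot\mathsf{CAW}$.*

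We substitute $q_i=1-e^{-z_i}$, as in the Poisson rounding of Dughmi *et al.* [2011]. Then $F(q)=1-e^{-\sum_iz_i}$ depends on a single number. Related one-dimensional forms of Border's condition appear in Cai *et al.* [2012] and Andreyanov *et al.* [2026].

*Proof.* Let $J=k/2$, $\Delta=\pi/(k+2)$, and $G_j=\cos^2(j\Delta)$ for $j=0,\dots,J+1$. Let $H$ interpolate $1-e^{-u}$ linearly at the points $u=-\ln G_j$ for $j\le J$, and let it be constant afterwards. We claim that
$$\alpha(1-e^{-u})\le H(u)\le1-e^{-u}\qquad(u\ge0).\tag{5}$$
The upper bound holds because $1-e^{-u}$ is concave and increasing. For the lower bound, let $G=e^{-u}\in[G_{j+1},G_j]$. Then
$$\begin{aligned}H(u)&\ge1-G_j-G_{j+1}+\frac{G_jG_{j+1}}G\\&=\alpha(1-G)+\frac{\big(G\cos\Delta-\sqrt{G_jG_{j+1}}\big)^2}{G}.\end{aligned}$$
The inequality holds because its right side is convex in $u$ and agrees with $H$ at both ends of the piece. For $j=J$ it is an equality. The second line uses the identity $G_j+G_{j+1}-\sin^2\Delta=2\sqrt{G_jG_{j+1}}\cos\Delta$. This proves (5).

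Write $H(u)=\min_{1\le j\le J+1}(c_j+g_ju)$, with $c_1=0$ and $g_{J+1}=0$. Define
$$c_{ij}=\sup_{z\ge0}\big[\alpha L_i(1-e^{-z})-g_jz\big]\ge0,\qquad H_i(z)=\min_j(c_{ij}+g_jz).$$
By Lemma 2 and (5),
$$\sum_ic_{ij}\le\sup_{u\ge0}\big[\alpha(1-e^{-u})-g_ju\big]\le c_j.$$
Hence $H_i(0)=0$, and
$$\alpha L_i(1-e^{-z})\le H_i(z),\qquad\sum_iH_i(z_i)\le H\Big(\sum_iz_i\Big)\le1-e^{-\sum_iz_i}.\tag{6}$$

The function $H_i$ has at most $J$ breakpoints and is eventually constant. Consider the points $(1-e^{-z},H_i(z))$, where $z$ is zero or a breakpoint. Let $Q_i$ be the least concave nondecreasing function on $[0,1]$ lying above these points. It has at most $J$ positive slopes, followed by a flat piece, and $Q_i(0)=0$.

Between consecutive points, $q\mapsto H_i(-\ln(1-q))$ is convex, and after the last point it is constant. So the first part of (6) gives $Q_i\ge\alpha L_i$.

Next, $\sum_iQ_i(q_i)-F(q)$ is affine in $q_i$ between vertices of $Q_i$, and nonincreasing after the last vertex. It is therefore maximized with every coordinate at one of the points above. There it is nonpositive by the second part of (6).

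Let $\Gamma_i$ be the set of slopes of $Q_i/\alpha$. Its largest element is at least $\max\chi_i$, since $Q_i/\alpha\ge L_i$ and both vanish at 0. So $\Gamma_i$ is a grid. Each line of $Q_i/\alpha$ lies above $L_i$, so $T_i\le Q_i/\alpha$. Thus (2) holds with $\beta=\alpha$, and Lemmas 3 and 1 apply. $\square$

### 4.3 Lower Bounds

The quadratic rate cannot be improved, even for one slot and no constraints. This is a result of Blumrosen *et al.* [2007], and we include a short proof for completeness.

**Proposition 1.** *For every $k$ there is a single-slot instance with two independent, unconstrained buyers in which lists with at most $k$ deals per buyer earn at most $\big(1-\frac1{5(2k+1)^2}\big)\mathsf{CAW}$.*

*Proof.* First let both values be uniform on $[0,1]$, so the optimal welfare is $2/3$. We bound the welfare of any pair of strategies, ignoring quantities.

Fix one buyer's strategy. For each of the other buyer's at most $k+1$ choices, the conditional expected welfare is affine in her value. So we may assume that her choice is constant on each of at most $k+1$ intervals. The same then applies to the first buyer.

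The two partitions have a common refinement into at most $2k+1$ intervals. If both values lie in one interval, of length $\delta$, the outcome does not depend on which is larger. This event contributes a loss of at least $\delta^3/6$. By convexity, the total loss is at least $1/(6(2k+1)^2)$.

Finally, round values down to multiples of $1/M$. This does not raise the welfare of any list, and it lowers the optimum by at most $1/M$. Taking $M$ large gives the claim. $\square$

Our theorems assume independence. Deng *et al.* [2019, Theorem 2] also state, without a printed proof, a ratio of $1/3$ for one deal per buyer when values share an additive common component. That statement needs a further assumption on the constraints, as the next example shows for $n\ge9$.

**Proposition 2.** *There is a single-slot instance with additive correlation and convex constraints in which one deal per buyer, with cherry-picking buyers, earns at most $\frac3n\mathsf{CAW}$.*

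*Proof.* All buyers have the same value, which is 2 with probability $1/n$ and 1 otherwise. Budgets do not bind. Buyer $i$ requires $\chi_i(1)\le\min\{\chi_i(2),1/n\}$. The rule $\chi_i\equiv1/n$ shows that $\mathsf{CAW}=1+1/n$.

Consider the first buyer who buys any impression of value 1. Exchanging such an impression for an available one of value 2 raises her value, and it preserves her quantity and her constraint. So she takes all remaining impressions of value 2. No later buyer can then buy anything. The welfare, and hence the revenue, is at most $2/n+1/n$. $\square$

## 5 Conclusions

For independent buyers and any matroid, a fixed priority list with $O(1/\sqrt\varepsilon)$ deals per buyer reproduces a $1-\varepsilon$ fraction of every feasible interim rule. It therefore earns a $1-\varepsilon$ fraction of the optimal revenue under arbitrary budgets and convex constraints, and this dependence on $\varepsilon$ is optimal. We do not know the best leading constant, or whether a single slot is the hardest matroid, as it is for contention resolution. It would also be interesting to know which other feasibility constraints, such as matchings, and which forms of correlation admit a number of deals independent of the number of buyers.

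## References

Saeed Alaei, Hu Fu, Nima Haghpanah, Jason Hartline, and Azarakhsh Malekian. Bayesian optimal auctions via multi- to single-agent reduction. In *ACM Conference on Electronic Commerce*, 2012.

Saeed Alaei, Ali Makhdoumi, Azarakhsh Malekian, and Rad Niazadeh. Descending price auctions with bounded number of price levels and batched prophet inequality. arXiv:2203.01384, March 2022.

Pasha Andreyanov, Ilia Krasikov, and Alex Suzdaltsev. Reduced forms: Feasibility, extremality, optimality. arXiv:2602.17812, 2026.

Liad Blumrosen, Noam Nisan, and Ilya Segal. Auctions with severely bounded communication. *Journal of Artificial Intelligence Research*, 28:233–266, 2007.

Kim C. Border. Implementation of reduced form auctions: A geometric approach. *Econometrica*, 59(4):1175–1187, 1991.

Yang Cai, Constantinos Daskalakis, and S. Matthew Weinberg. An algorithmic characterization of multi-dimensional mechanisms. In *ACM Symposium on Theory of Computing*, pages 459–478, 2012.

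Yeon-Koo Che, Jinwoo Kim, and Konrad Mierendorff. Generalized reduced-form auctions: A network-flow approach. *Econometrica*, 81(6):2487–2520, 2013.

Chandra Chekuri, Jan Vondrák, and Rico Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing*, 43(6):1831–1879, 2014.

Yuan Deng, Sébastien Lahaie, and Vahab Mirrokni. Preferred deals in general environments. In *International Joint Conference on Artificial Intelligence*, 2019.

Shaddin Dughmi, Tim Roughgarden, and Qiqi Yan. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. In *ACM Symposium on Theory of Computing*, 2011.

Dongchen Li. The sharp order-selection prophet inequality. arXiv:2612.23684, 2026.

R. Preston McAfee. Coarse matching. *Econometrica*, 70(5):2025–2034, 2002.

Vahab Mirrokni and Hamid Nazerzadeh. Deals or no deals: Contract design for online advertising. In *International Conference on World Wide Web*, pages 7–14, 2017.

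Bo Peng and Zhihao Gavin Tang. Order-selection prophet inequality goes I.I.D. arXiv:2610.34892, 2026.

Robert Wilson. Efficient and competitive rationing. *Econometrica*, 57(1):1–40, 1989.
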